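# A Short Proof of the Staleness Bound for Pruned Multimodal Federated Learning With Region-Wise Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mFedDNP scheme of Xie *et al.* trains pruned submodels and replaces missing updates by cached gradients. Its design rests on a one-round convergence bound involving the squared staleness of the cache. We give a short proof of this bound, for the same learning rates and with smaller constants. Completing a square reduces the claim to the mean-square error of the cache, and one self-bounding inequality controls that error. Besides smoothness, bounded gradients, and unbiased noise, we use four conventions on which the original proof also relies: the gradient of a region depends on that region alone, the variance bound covers the whole gradient, the cache has been filled, and clients have equal weights. A per-modality variance bound suffices when the number of modalities is at most the number of clients times the number of local steps. Counterexamples show that none of the four conventions can be dropped, so the bound is false under its printed assumptions alone. For losses that couple the regions and have everywhere bounded gradients, we prove a corrected bound with a pruning-error term.**

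***Index Terms*—Multimodal federated learning, convergence analysis, gradient staleness, model pruning**

## I. Introduction

In wireless federated learning (FL), only a few clients can transmit in each round, and a weak client may be able to train only part of the model. One remedy is to cache the latest gradient of every client on every model region and to move along the average of the cache. All clients are then represented in each update, at the price of using outdated information.

For multimodal models, Xie *et al.* [1] quantify this price. Their main result, [1, Theorem 2], bounds the expected change of the loss in one round by a descent term, a constant, and the sum of the squared ages of the cached gradients. Their scheduling and pruning policies minimize that sum. This paper gives a simpler proof of the result and identifies hypotheses without which it fails.

### A. Related Works

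Averaging the latest gradients of all clients, and uploading only their differences, appears in FedLaAvg [2] and MIFA [3]. The analysis in [3] requires every client to respond in the first round. Region-level caches for submodel training are used in AMP-FL [4], the single-modality predecessor of [1], and in RAM-Fed [5]. Zhou *et al.* [6] analyze pruned local models through an explicit model-reduction error, which is the kind of term that appears in our Theorem 2.

Our tools are standard. Completing the square in the descent inequality is used in [7], [8], and bounding a displacement by summing bounded steps is used in [2], [7]. Summing a drift inequality over the local steps and absorbing the drift into the left-hand side is used in [9]. The contribution here is their arrangement for the bound of [1]. We know of no proof of that bound shorter than the one in [1], and our comparisons refer to it.

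### B. Motivations and Contributions

The proof in [1] occupies its Appendices B and C, with thirteen numbered displays. It expands the linear and quadratic terms of the descent inequality separately. This forces it to estimate the correlation between the current gradient and old noise that has already moved the model. It also unrolls a recursion for the local drift. Both steps can be avoided. Our contributions are as follows.

- We prove [1, Theorem 2] with smaller constants under the conventions used in its original proof: region-wise gradients, a variance bound for the whole gradient, a filled cache, and equal client weights. The complete argument is Appendices A and B.
- We show that the theorem is false if any one of these conventions is dropped. They are not listed in its statement, so no proof of the statement read literally can exist.
- We remove the region-wise convention at the cost of additional terms, provided that the gradients are bounded everywhere. These terms disappear when clients are scheduled but not pruned.

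### C. Organizations

Section II describes the algorithm and states the target bound. Section III gives the main result. Section IV treats the counterexamples and coupled losses, and Section V concludes. All proofs are in the Appendix.

## II. System Model and Learning Mechanism

There are $N$ clients and $M$ modalities, and the submodel of each modality has $R$ regions. We index the $MR$ regions by $j=(m,r)$. The corresponding blocks of a vector $x$ and of a gradient are written $x^j$ and $\nabla_j$. Client $n$ has loss $\mathcal L_n$, and the global loss is $\mathcal L=\frac1N\sum_n\mathcal L_n$.

### A. Multimodal Federated Learning Mechanism

Training starts from a fixed model $w_0$ and caches $G_{n,-1}=0$. Round $s$ has three steps.

1) **Scheduling and Pruning**: The server chooses indicators $\alpha_{n,s}\in\{0,1\}$ and binary region masks $\beta_{n,s}$. Client $n$ *refreshes* region $j$ if $\alpha_{n,s}\beta^j_{n,s}=1$. The policy of [1] does not depend on the mini-batches, so we condition on these choices and treat them as fixed.

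2) **Local Training**: Each scheduled client computes

$$u_{n,s,0}=w_s\odot\beta_{n,s},\qquad u_{n,s,i+1}=u_{n,s,i}-\eta\, g_{n,s,i}\odot\beta_{n,s},\quad 0\le i<I, \tag{1}$$

where $g_{n,s,i}$ is a stochastic gradient of $\mathcal L_n$ at $u_{n,s,i}$, formed from a fresh independent mini-batch.

3) **Aggregation**: A refreshed entry becomes $G^j_{n,s}=\sum_{i<I}g^j_{n,s,i}$, and all other entries are kept. The server sets

$$w_{s+1}=w_s-\frac{\eta}{N}\sum_n G_{n,s}. \tag{2}$$

Uploading differences of cache entries, as in [1], produces the same update because the differences telescope.

If client $n$ lacks a modality, its gradients and cache entries on that modality are zero and carry no error. We call round $t$ *initialized* if every other entry has been refreshed in some round $s\le t$.

### B. Problem Formulation

The staleness $\tau^j_{n,t}$ is $0$ after a refresh and $\tau^j_{n,t-1}+1$ otherwise, starting from $\tau^j_{n,-1}=0$. Thus an entry that has been refreshed was last written in round $t-\tau^j_{n,t}$. Put

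$$S_t=\frac1N\sum_{n,j}(\tau^j_{n,t})^2=\frac1N\sum_{n,j}(1-\alpha_{n,t}\beta^j_{n,t})(\tau^j_{n,t-1}+1)^2$$

and $\Delta_t=\mathbb E[\mathcal L(w_{t+1})-\mathcal L(w_t)]$. With the constants $L,\sigma,\Phi$ defined in Section III, [1, Theorem 2] asserts that for $\eta\le\frac1{2IL}$,

$$\Delta_t\le\Big(-\frac{I\eta}{2}+I^2L\eta^2\Big)\mathbb E\|\nabla\mathcal L(w_t)\|^2+\gamma_1+\gamma_2S_t, \tag{3}$$

where

$$\begin{aligned}
\gamma_1&=\tfrac34I\eta\sigma^2+8IL^2\eta^3MR(I-1)(2I\Phi^2+\sigma^2),\\
\gamma_2&=\tfrac{15}2IL^2\eta^3\big[(2R(I-1)+I^2)\Phi^2+(R(I-1)+I^2)\sigma^2\big].
\end{aligned}$$

## III. Convergence Analysis

The first three assumptions are Assumptions 1, 3, and 4 of [1].

**Assumption 1.** Each $\nabla\mathcal L_n$ is $L$-Lipschitz.

**Assumption 2.** At every point, the stochastic gradient of each client is unbiased, and its block for each modality has variance at most $\sigma^2$.

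**Assumption 3.** At the global models $w_t$, the block of each $\nabla\mathcal L_n$ for each modality has norm at most $\Phi$.

Let $V$ bound the variance of the whole stochastic gradient, for all clients and points. Assumption 2 always permits $V=M\sigma^2$. The proof in [1] works with $V=\sigma^2$.

The last assumption spells out the notation of [1], in which the gradient of a region is written as a function of that region.

**Assumption 4.** For every mini-batch, block $j$ of the stochastic gradient at $w$ depends on $w$ only through $w^j$.

Under Assumption 4, applying Assumption 1 to points that differ only in block $j$ gives

$$\|\nabla_j\mathcal L_n(x)-\nabla_j\mathcal L_n(y)\|\le L\|x^j-y^j\|. \tag{4}$$

Let $\sigma_{n,j}^2\le\sigma^2$ be the supremum over $w$ of the variance of block $j$ at client $n$. The blocks of $w$ can be chosen separately to approach these suprema, so

$$\sum\nolimits_j\sigma_{n,j}^2\le V. \tag{5}$$

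For a random vector $X$, write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. Under Assumptions 1 and 2, all such norms below are finite, by induction over the steps. The noise $\xi_{n,s,i}=g_{n,s,i}-\nabla\mathcal L_n(u_{n,s,i})$ has mean zero given all earlier draws. Hence noises from distinct draws are orthogonal in mean square, block by block, and those of round $s$ are orthogonal to functions of $w_s$.

An entry refreshed in round $s$ splits as

$$\frac1IG^j_{n,s}=\nabla_j\mathcal L_n(w_s)+\delta^j_{n,s}+\bar\xi^j_{n,s}, \tag{6}$$

where $\delta^j_{n,s}$ and $\bar\xi^j_{n,s}$ are the averages over $i<I$ of $\nabla_j\mathcal L_n(u_{n,s,i})-\nabla_j\mathcal L_n(w_s)$ and of $\xi^j_{n,s,i}$, respectively. Set

$$\Gamma=\sqrt{\Phi^2+\sigma^2},\qquad A=L\eta\big((I-1)\Phi+\sqrt{2(I-1)}\,\sigma\big).$$

**Lemma 1.** *Under Assumptions 1–4 and $\eta\le\frac1{2IL}$, every refreshed entry satisfies $\|\delta^j_{n,s}\|_{\mathbb E}\le A$. Moreover, for all $j$ and $s\le t$,*

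$$\|w^j_t-w^j_s\|_{\mathbb E}\le\tfrac32I\eta\Gamma\,(t-s).$$

*Proof:* See Appendix A. ∎

The main result follows from this lemma and one descent step.

**Theorem 1.** *Under Assumptions 1–4 and $\eta\le\frac1{2IL}$, every initialized round $t$ satisfies*

$$\Delta_t\le-\frac{I\eta}2\mathbb E\|\nabla\mathcal L(w_t)\|^2+\hat\gamma_1+\hat\gamma_2S_t, \tag{7}$$

*where*

$$\hat\gamma_1=\frac{3\eta V}{4N}+3I\eta MRA^2,\qquad \hat\gamma_2=\frac{27}4I^3L^2\eta^3\Gamma^2.$$

*If $V\le NI\sigma^2$, then $\hat\gamma_1\le\gamma_1$ and $\hat\gamma_2\le\gamma_2$, so (3) holds. This covers $V=\sigma^2$ for all $M$, and $V=M\sigma^2$ for $M\le NI$.*

*Proof:* See Appendix B. ∎

Unlike in (3), the descent coefficient in (7) does not vanish at $\eta=\frac1{2IL}$, and the staleness coefficient does not grow with $R$. The improvement carries over to many rounds.

**Corollary 1.** *Let Assumptions 1–4 hold and $\eta\le\frac1{2IL}$. Suppose that round $0$ is initialized and that $\mathcal L$ is $\rho$-strongly convex with minimum $\mathcal L^*$. With $q=1-I\eta\rho$,*

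$$\mathbb E\mathcal L(w_T)-\mathcal L^*\le q^T(\mathcal L(w_0)-\mathcal L^*)+\sum_{t=0}^{T-1}q^{T-1-t}(\hat\gamma_1+\hat\gamma_2S_t).$$

*Proof:* See Appendix C. ∎

**Remark 1.** Each convention in Theorem 1 is also used in the proof in [1].

- Assumption 4 enters our proof only through (4) and through the bound $V$ on the total noise of the cached gradients, averaged over clients and local steps.
- Inequality (4) is used in [1] at steps (27c), (28d), (33d), (34c), and (36b).
- The same total noise, summed over all regions and modalities, is bounded by $\sigma^2$ in [1] at steps (34b) and (35a).
- Equation (31) of [1] treats each cache entry as a computed gradient, which requires initialization.
- Step (33a) of [1] writes $\nabla\mathcal L$ as the equally weighted average of the $\nabla\mathcal L_n$.

## IV. Scope of the Convergence Bound

### A. Necessity of the Conventions

Assumption 4 is restrictive. It makes the loss separable across regions, which is generally not true of a neural network. However, neither it nor the other conventions can simply be deleted.

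**Proposition 1.** *In each case below, (3) fails for an instance with $I=1$ and $\eta\le\frac1{2L}$ that satisfies Assumptions 1–3 and the remaining conventions.*

1. *Assumption 4 is dropped.*
2. *Assumption 4 is dropped, and pruned regions are frozen rather than zeroed, so that $u_{n,s,0}=w_s$.*
3. *Only the per-modality variance bound is assumed, and $M>3N$.*
4. *The round is not initialized.*
5. *The global loss has unequal client weights, while the update remains (2).*

*Proof:* See Appendix D. ∎

For $I=1$, case 3 shows that the condition $M\le NI$ in Theorem 1 is optimal up to a factor of three.

### B. Losses That Couple the Regions

Without Assumption 4, zeroing or moving one region changes the gradients of the others. The same argument accounts for both effects. Let $\mathcal T_{n,t}$ be the set of rounds in which the entries held by client $n$ in round $t$ were written.

**Theorem 2.** *Let Assumptions 1–3 hold, with the bound $\Phi$ valid at every point, and let $\eta\le\frac1{2IL}$. Every initialized round $t$ satisfies*

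$$\begin{aligned}
\Delta_t\le{}&-\frac{I\eta}2\mathbb E\|\nabla\mathcal L(w_t)\|^2\\
&+\frac1N\sum_n\sum_{s\in\mathcal T_{n,t}}\Big[\hat\gamma_1+MR\hat\gamma_2(t-s)^2+\tfrac92I\eta L^2\|w_s-w_s\odot\beta_{n,s}\|_{\mathbb E}^2\Big].
\end{aligned} \tag{8}$$

*If no region is ever pruned, (8) coincides with (7), and it then implies (3) whenever $V\le NI\sigma^2$.*

*Proof:* See Appendix E. ∎

## V. Conclusion

With region-wise gradients, a filled cache, equal client weights, and total variance at most $NI\sigma^2$, the one-round bound of mFedDNP follows from a completed square and a self-bounding drift inequality. Without these conventions it can fail. For coupled losses with everywhere bounded gradients, Theorem 2 gives a substitute. Its pruning-error term suggests that a pruning policy should consider the size of the removed weights as well as their staleness.

## Appendix

### A. Proof of Lemma 1

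Let $\varepsilon_i=\|\nabla_j\mathcal L_n(u_{n,s,i})-\nabla_j\mathcal L_n(w_s)\|_{\mathbb E}$, and let $\varepsilon$ be the average of $\varepsilon_0,\dots,\varepsilon_{I-1}$. Since region $j$ is retained, $u^j_{n,s,i}-w^j_s=-\eta\sum_{k<i}g^j_{n,s,k}$. Each summand consists of $\nabla_j\mathcal L_n(w_s)$, a deviation of size $\varepsilon_k$, and a noise. By (4) and the orthogonality of the noises,

$$\varepsilon_i\le L\eta\big(i\Phi+I\varepsilon+\sqrt i\,\sigma\big).$$

The average of $i$ is $(I-1)/2$, that of $\sqrt i$ is at most $\sqrt{(I-1)/2}$, and $LI\eta\le\frac12$. Averaging therefore gives $\varepsilon\le A/2+\varepsilon/2$. Hence $\|\delta^j_{n,s}\|_{\mathbb E}\le\varepsilon\le A$.

By Cauchy–Schwarz, $A\le L\eta\sqrt{I^2-1}\,\Gamma\le\Gamma/2$. The other two terms of (6) are orthogonal, so their sum has size at most $\Gamma$. Thus every cache entry, including an initial zero, has size at most $\frac32I\Gamma$. Summing the $t-s$ updates (2) proves the second claim. ∎

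### B. Proof of Theorem 1

Put $p=\nabla\mathcal L(w_t)$ and $d=\frac1{NI}\sum_nG_{n,t}$, so that $w_{t+1}=w_t-I\eta d$. Smoothness and $LI\eta\le1$ give

$$\mathcal L(w_{t+1})-\mathcal L(w_t)\le-I\eta\langle p,d\rangle+\frac{I\eta}2\|d\|^2=\frac{I\eta}2\big(\|d-p\|^2-\|p\|^2\big). \tag{9}$$

Apply (6) to each entry at its last refresh $s=t-\tau^j_{n,t}$; missing modalities contribute zero. This gives $d-p=\xi+b$, where $\xi^j$ is the average over $n$ of $\bar\xi^j_{n,s}$, and $b^j$ is the average over $n$ of

$$b^j_n=\delta^j_{n,s}+\nabla_j\mathcal L_n(w_s)-\nabla_j\mathcal L_n(w_t).$$

By (4) and Lemma 1, $\|b^j_n\|_{\mathbb E}\le A+\frac32LI\eta\Gamma\tau^j_{n,t}$. Using orthogonality and (5) for $\xi$, and Jensen's inequality for $b$, we get

$$\mathbb E\|\xi\|^2\le\frac V{NI},\qquad \mathbb E\|b\|^2\le2MRA^2+\frac92L^2I^2\eta^2\Gamma^2S_t. \tag{10}$$

Insert $\|\xi+b\|^2\le\frac32\|\xi\|^2+3\|b\|^2$ into (9), take expectations, and apply (10). This is (7).

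It remains to compare constants. If $V\le NI\sigma^2$, then $\frac{3\eta V}{4N}\le\frac34I\eta\sigma^2$. Cauchy–Schwarz gives

$$A^2\le\big(\tfrac12+2\big)L^2\eta^2(I-1)\big(2(I-1)\Phi^2+\sigma^2\big).$$

Since $\frac{15}2\le8$, we obtain $\hat\gamma_1\le\gamma_1$. Finally, $\gamma_2\ge\frac{15}2I^3L^2\eta^3\Gamma^2\ge\hat\gamma_2$. ∎

### C. Proof of Corollary 1

Strong convexity gives $\|\nabla\mathcal L(w)\|^2\ge2\rho(\mathcal L(w)-\mathcal L^*)$. By (7), the expected gap after round $t$ is at most $q$ times the preceding gap plus $\hat\gamma_1+\hat\gamma_2S_t$. Since $\rho\le L$, we have $q\ge\frac12>0$, and iteration proves the claim. ∎

### D. Proof of Proposition 1

All regions are scalar. Unless stated otherwise, $N=M=1$ and $\sigma=0$. For $I=1$, the right-hand side of (3) is

$$\big(-\tfrac\eta2+L\eta^2\big)\mathbb E\|\nabla\mathcal L(w_t)\|^2+\tfrac34\eta\sigma^2+\tfrac{15}2L^2\eta^3\Gamma^2S_t. \tag{11}$$

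*Case 1.* Let $\mathcal L(y,z)=\sin y\sin z$, so $L=\Phi=1$. Take $\eta=0.1$ and $w_0=(0,\pi/2)$. Refresh both regions in round $0$. The cache is $(1,0)$, and $w_1=(-\eta,\pi/2)$.

In round $1$, retain only $y$. Its gradient at the pruned point $(-\eta,0)$ is zero, so the cache vanishes and $\Delta_1=0$. But $S_1=1$, and (11) equals $-0.04\cos^2(0.1)+0.0075<0$.

*Case 2.* Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Given points $x_l$ at mutual distance at least $2$ and vectors $c_l$ of norm at most $1$, the function

$$\mathcal L(w)=\sum\nolimits_l\langle c_l,w-x_l\rangle\,\chi(\|w-x_l\|^2)$$

has gradient $c_l$ at $x_l$. The supports of the summands have disjoint interiors. Hence the gradient and Hessian are bounded in norm by a constant $C$ depending only on $\chi$, and we may take $L=\Phi=C$.

For a large integer $P$, set $\eta=2/P$, $K=P^2$, and $t=KP+1$. Use regions $y_1,\dots,y_K,z$, with unit vectors $e_1,\dots,e_K,e_z$. Let $v_s$ be the point with $y_k=\eta\max\{0,s-(k-1)P\}$ and $z=0$. Prescribe the gradients $-e_k$ at $v_{(k-1)P}$ for $1\le k\le K$, zero at $v_{t-1}$, and $e_z$ at $v_t$. These points are at least $2$ apart: $\|v_t-v_{t-1}\|=\eta\sqrt K=2$, and all other pairs differ by at least $2$ in $y_1$.

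Start from $w_0=0$. Refresh all regions in round $0$, region $y_k$ in round $(k-1)P$, region $z$ in round $t-1$, and all the $y_k$ in round $t$. Make no other refreshes. By induction, $w_s=v_s$ for $s\le t$. In round $t$ the cache vanishes, so $\Delta_t=0$, while $S_t=1$. Then (11) equals $-\frac\eta2+C\eta^2+\frac{15}2C^4\eta^3$, which is negative for large $P$.

*Case 3.* Let $N$ and $M$ be arbitrary and $R=1$. Take $\mathcal L_n(w)=\sum_mH(w^m)$, where $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-\frac12$ otherwise. Add independent uniform signs to the coordinates of the gradient, so $L=\Phi=\sigma=1$. Take $\eta=\frac12$ and $w_0=0$, and refresh everything in round $0$. Each coordinate of $w_1$ lies in $[-\frac12,\frac12]$ and has second moment $\frac1{4N}$. Thus $\Delta_0=\frac M{8N}$, whereas (11) equals $\frac38$.

*Case 4.* Let $\mathcal L(w)=w$, $L=\Phi=1$, and $\eta=0.1$. Schedule no client in round $0$. Then $\Delta_0=0$ and $S_0=1$, whereas (11) equals $-0.0325$.

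*Case 5.* Let $N=2$, $\mathcal L_1(w)=w$, $\mathcal L_2(w)=-w$, $L=\Phi=1$, and $\eta=0.1$, with full participation. The model does not move, so $\Delta_0=0$. For the loss $a_1\mathcal L_1+a_2\mathcal L_2$ with $a_1\ne a_2$, (11) equals $-0.04(a_1-a_2)^2<0$. ∎

### E. Proof of Theorem 2

Inequality (9) and the splitting $d-p=\xi+b$ do not use Assumption 4. Group the regions of client $n$ by their last refresh round $s\in\mathcal T_{n,t}$. Each draw contributes variance at most $V$ to its group, so orthogonality gives

$$\mathbb E\|\xi\|^2\le\frac1N\sum_n|\mathcal T_{n,t}|\,\frac V{NI}.$$

By Assumption 1, the part of $b_n$ on group $s$ has norm at most $\frac LI\sum_{i<I}\|u_{n,s,i}-w_t\|$. Split

$$u_{n,s,i}-w_t=(u_{n,s,i}-u_{n,s,0})+(w_s-w_t)+(w_s\odot\beta_{n,s}-w_s).$$

Since $\Phi$ now applies at every point, the first term has size at most $\eta\sqrt M(i\Phi+\sqrt i\,\sigma)$. Every region block of every stochastic gradient has size at most $\Gamma$, so the second term has size at most $\sqrt{MR}\,I\eta\Gamma(t-s)$. Averaging over $i$ as in Appendix A, the part of $b_n$ on group $s$ has mean square at most

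$$3\Big(\tfrac14MA^2+MRL^2I^2\eta^2\Gamma^2(t-s)^2+L^2\|w_s-w_s\odot\beta_{n,s}\|^2_{\mathbb E}\Big).$$

Sum over the groups, apply Jensen's inequality over $n$, and insert $\|\xi+b\|^2\le\frac32\|\xi\|^2+3\|b\|^2$ into (9). Since $\frac98M\le3MR$ and $\frac92\le\frac{27}4$, we obtain (8).

Without pruning, $\mathcal T_{n,t}$ is a single round $s$, the pruning error is zero, and $MR(t-s)^2=\sum_j(\tau^j_{n,t})^2$. Hence (8) becomes (7). ∎
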